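\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Free Boundary Limit for the SNR of the Ordered Wiener (V-BLAST)
Receiver on Large I.I.D. Gaussian Channels}
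\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ users of equal power transmit through an $N\times K$ matrix with i.i.d.\
complex Gaussian entries of variance $1/N$, in white noise of fixed variance
$\rho>0$. The V-BLAST receiver detects the user with the largest Signal to Noise
Ratio (SNR) at the Wiener filter output, cancels it, and starts again. All users
have the same SNR to first order, so the order of detection is decided by the
fluctuations. We describe this receiver to second order, assuming error-free
cancellation and $K/N\to\alpha\in(0,1+\rho)$. At stage $\lfloor tK\rfloor$, with
$0<t<1$, the rate $\log(1+\mathrm{SNR})$ differs from its classical deterministic
approximation by $G'(t)/\sqrt N+o_P(1/\sqrt N)$, where
$G(t)=\EE[Z(t)\one\{\tau\le t\}]$. Here $Z$ is an explicit non-Markov Gaussian
process, and $\tau$ is its first passage time over the unique continuous boundary
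that makes $\tau$ uniform on $[0,1]$. Ordering thus replaces the Gaussian
fluctuation of the SNR by a deterministic shift. As a consequence, rates assigned
in advance to the stages reach the mean mutual information up to $o(\sqrt N)$ with
vanishing outage probability, which is impossible with a fixed order.
\end{abstract}

\section{Introduction}

Let $K$ users be received through the $N$ dimensional linear model
$$
\mathbf r=\bS\mathbf s+\mathbf n,\qquad \bS=[\by_1\ \cdots\ \by_K],
$$
where $\EE\mathbf{ss}^*=\bI_K$ and $\mathbf n$ is an independent Gaussian noise with
covariance $\rho\bI_N$, $\rho>0$. Throughout the paper, the entries of $\bS$ are
independent circular complex Gaussian variables with mean zero and variance $1/N$.
This is the usual model of a multiple antenna link with Rayleigh fading, and of CDMA
with Gaussian signatures and equal powers. The notation $K\to\infty$ means that
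$K/N\to\alpha>0$ with $\rho$ fixed.

For $S\subset[K]=\{1,\dots,K\}$, let $\bS_S$ be the matrix with columns $\by_k$,
$k\in S$. For $z>0$ and $k\in S$, put
$$
\bQ_S(z)=(\bS_S\bS_S^*+z\bI)^{-1},\qquad
\beta_k(S,z)=\by_k^*\bQ_{S\setminus\{k\}}(z)\by_k,\qquad
\ell_k(S,z)=\log(1+\beta_k(S,z)).
$$
When the users outside $S$ have been cancelled without error, $\beta_k(S,\rho)$ is
the SNR of user $k$ at the Wiener filter output, and $\ell_k(S,\rho)$ is the
associated rate. The V-BLAST receiver \cite{wfgv,hassibi} starts from $S_0=[K]$ and
sets, for $j=0,\dots,K-1$,
\begin{equation}\label{eq:vblast}
k_j=\arg\max_{k\in S_j}\beta_k(S_j,\rho),\qquad
R_j=\ell_{k_j}(S_j,\rho),\qquad S_{j+1}=S_j\setminus\{k_j\}.
\end{equation}
Ties have probability zero, because the difference of two SNRs is a nonzero real
analytic function of $\bS$. This order is called optimal since it maximizes the
smallest of the $K$ successive SNRs \cite{wfgv}. For every order, the rates add up to
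the mutual information $\log\det(\bI+\bS\bS^*/\rho)$ \cite{vg}.

Kammoun, Kharouf, Hachem and Najim \cite{kkhn,kkhn2} proved a Central Limit Theorem
(CLT) for the SNR of a given user facing a given set of interferers. They noted that,
for a separable variance profile, the power-normalized SNRs of all users share the
same deterministic approximation and the same asymptotic variance. With equal powers,
rule \eqref{eq:vblast} therefore acts on the fluctuations alone. The CLT does not tell
us what the rule produces, because $S_j$ depends on every column of $\bS$ through $j$
successive maximizations.

In this paper we find $R_j$ up to $o_P(N^{-1/2})$ when $j/K$ stays away from $0$ and
$1$. We assume $\alpha<1+\rho$, which covers the standard case $K\le N$ at every noise
level. The answer has two parts.
\begin{itemize}
\item Up to a shift common to all of them, the rates of the undetected users behave
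like independent copies of a Gaussian process. A user is detected when its process
reaches a deterministic boundary, and this boundary is fixed by the requirement that
users leave at constant speed.
\item The common shift accounts for the bias that selection creates in the remaining
channel. It can be computed from the same process and the same boundary.
\end{itemize}

\paragraph*{About the Literature.}
For a fixed set of users, the first order theory is due to \cite{th,vs}, and CLTs were
obtained in \cite{tz,pgz,kkhn,kkhn2}. The ordered receiver has mostly been studied in
fixed dimension. Loyka and Gagnon treated two transmit antennas \cite{lg04}, and
bounded the outage probability of the first stage for more antennas \cite{lg08}. Outage
with ordered Wiener filtering is considered in \cite{bk}, and high SNR diversity orders
in \cite{jvl}. An exact joint law is given in \cite{ot} for zero forcing with a different
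rule, which builds the order from the last stage backwards. We know of no earlier second
order description of the intermediate stages of \eqref{eq:vblast} in large dimension.

Finding a boundary with a prescribed passage time law is the inverse first passage
problem; see \cite{ej} for Brownian motion. Such free boundaries are known to govern
systems of particles that move as independent Markov processes while the extreme
particle is removed \cite{cdgp,klump,bf}. In our system the particles interact through
$\bS$, and the limiting motion is not Markov. The proof borrows the cavity viewpoint
from spin glass theory \cite{talagrand}, the use of two tagged particles from
propagation of chaos \cite{sznitman}, Loynes' uniqueness argument for Root's barrier
\cite{loynes}, and the method of characteristics for resolvents (see for instance
\cite{hl}). The step specific to this problem is a change of variables that fixes the
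detection order of the other users and leaves the tagged users with an explicit
conditional law.

\medskip
Section \ref{sec:first} recalls what happens with a fixed order. The main theorem is
stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

\section{SNR Approximation for a Fixed Order}\label{sec:first}

For $q\ge0$ and $z>0$, let $\delta=\delta(q,z)$ be the unique positive solution of
\begin{equation}\label{eq:delta}
z\delta+q\theta=1,\qquad\text{where}\quad \theta=\theta(q,z)=\frac{\delta}{1+\delta}.
\end{equation}
The load at stage $j$, its limit, and the deterministic approximation of the rate are
$$
q_j=\frac{K-j}{N},\qquad q(t)=\alpha(1-t),\qquad \bar R_j=\log(1+\delta(q_j,\rho)).
$$
Let $W_0,W_1,\dots$ be independent standard Brownian motions. For $t\in[0,1]$ and
$z>0$ define, with $q^0=1$,
\begin{equation}\label{eq:Z}
Z(t,z)=\sum_{m\ge0}\theta(q(t),z)^{m+1}\,W_m\big(q(t)^m\big),\qquad Z(t)=Z(t,\rho).
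\end{equation}
The series converges in $L^2$ since $q\theta<1$ and $\theta<1$. For $t\le t'$, with
$\theta=\theta(q(t),z)$ and $\theta'=\theta(q(t'),z')$, we have
\begin{equation}\label{eq:cov}
\EE Z(t,z)Z(t',z')=\frac{\theta\theta'}{1-q(t')\theta\theta'}.
\end{equation}
This covariance is locally Lipschitz, and we take the continuous version of $Z$.

The following proposition is a multi-point form of the known CLT in the Gaussian
i.i.d.\ case. A short proof is included in Section \ref{sec:prelim}.

\begin{proposition}\label{prop:fixed}
Let $J\subset(0,\infty)$ be a compact interval.
\begin{itemize}
\item[1)] Uniformly in $S\subset[K]$ and $z\in J$, we have
$\EE\tr\bQ_S(z)=N\delta(|S|/N,z)+O(1)$.
\item[2)] If $j/K\to t$ and $z_K\to z$ in $J$, then
$$
\sqrt N\big(\ell_1([K-j],z_K)-\log(1+\delta(q_j,z_K))\big)
\xrightarrow[K\to\infty]{}Z(t,z)
$$
in distribution, jointly for any finite number of such sequences.
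\end{itemize}
\end{proposition}

Thus, with a fixed order, the rate at stage $j$ is approximately distributed as
$\bar R_j+Z(j/K)/\sqrt N$.

\section{SNR under Ordering: the Free Boundary Limit}\label{sec:main}

Our main result concerns the rates $R_j$ of the ordered receiver \eqref{eq:vblast}.

\begin{theorem}\label{th:main}
Let $\bS$ have i.i.d.\ $\mathcal{CN}(0,1/N)$ entries, let $\rho>0$, and assume
$K/N\to\alpha\in(0,1+\rho)$.
\begin{itemize}
\item[1)] There is exactly one continuous function $b:(0,1)\to\mathbb R$ such that
$$
\tau=\inf\{t\in(0,1):Z(t)\ge b(t)\}\qquad(\inf\emptyset=1)
$$
is uniformly distributed on $[0,1]$. The function
$$
G(t)=\EE\big[Z(t)\one\{\tau\le t\}\big]
$$
is continuous on $[0,1]$ and vanishes at $0$ and $1$. On $(0,1)$ it is positive and
continuously differentiable.
\item[2)] For every $\varepsilon\in(0,1/2)$,
$$
\max_{\varepsilon K\le j\le(1-\varepsilon)K}
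\Big|\sqrt N\,(R_j-\bar R_j)-G'(j/K)\Big|\xrightarrow[K\to\infty]{}0
\quad\text{in probability.}
$$
\item[3)] For every $t\in(0,1)$,
$$
\frac1{\sqrt N}\sum_{j<\lfloor tK\rfloor}(R_j-\bar R_j)
\xrightarrow[K\to\infty]{}\alpha\,G(t)\quad\text{in probability.}
$$
\end{itemize}
\end{theorem}

\begin{remark}
With $\delta=\delta(q_j,\rho)$, part 2) says that the SNR at stage $j$ equals
$$
\delta+(1+\delta)\,\frac{G'(j/K)}{\sqrt N}+o_P(N^{-1/2}).
$$
No randomness is left at the scale of the CLT. By part 3), the first $tK$ stages
together gain $\alpha G(t)\sqrt N$ nats from ordering, to leading order. The remaining
stages lose the same amount.
\end{remark}

\begin{remark}
The function $G$ involves the value of $Z$ at time $t$ on the paths that have already
crossed the boundary. The covariance \eqref{eq:cov} at $z=z'=\rho$ is not the product of
a function of $t$ and a function of $t'$, so $Z$ is not Markov.
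\end{remark}

The theorem has a consequence for outage. Suppose that a rate $r_j$ is assigned to
stage $j$ before the channel is drawn, and that only the order is fed back to the
transmitters, as in \cite{jv}. We call the deterministic rates $(r_j)_{j<K}$
\emph{safe} for a receiver if, with probability tending to one, its rate at stage $j$
is at least $r_j$ for all $j$. Put $\mathcal I_K=\EE\log\det(\bI+\bS\bS^*/\rho)$.

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem \ref{th:main}, the receiver \eqref{eq:vblast} has safe
rates with $\sum_jr_j=\mathcal I_K-o(\sqrt N)$. For a fixed detection order, all safe
rates satisfy $(\mathcal I_K-\sum_jr_j)/\sqrt N\to\infty$.
\end{corollary}

\section{Proof}\label{sec:proof}

After some estimates that hold for all sets of users at once, we prove a conditional CLT
for one or two tagged users (Section \ref{sec:cavity}). Together with exchangeability, it
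shows that the detected rates, suitably centered, form a boundary whose passage time is
almost uniform (Section \ref{sec:survivors}). This determines the boundary
(Section \ref{sec:boundary}). The centering is random, and its limit is computed in
Section \ref{sec:shift}.

\subsection{Preliminary estimates}\label{sec:prelim}

Put
$$
\rho_*=\rho\Big(1-\frac{K}{N(1+\rho)}\Big).
$$
Since $\alpha<1+\rho$, this number has a positive limit. This is the only use of the
assumption on $\alpha$. By \eqref{eq:delta}, $\delta(K/N,\rho_*)=1/\rho$. From now on $K$ is
large, and $z$ ranges over a compact interval $J\subset(0,\infty)$ that contains $\rho$ and
$\rho_*$ and is otherwise arbitrary. The constants $c,C>0$ do not depend on $K$. We often use
the identities
\begin{equation}\label{eq:id}
e^{-\ell_k(S,z)}=1-\by_k^*\bQ_S(z)\by_k=z\big[(\bS_S^*\bS_S+z\bI)^{-1}\big]_{kk},\qquad
N-z\tr\bQ_S(z)=\sum_{k\in S}\big(1-e^{-\ell_k(S,z)}\big).
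\end{equation}
A \emph{word} is a product of at most four matrices $\bQ_S(z)$, where $S$ and $z$ may
change from one factor to the next. We need three standard tools.
\begin{itemize}
\item[(T1)] \emph{Rank.} Replace each $\bS_S\bS_S^*$ in a word by a nonnegative matrix that
differs from it by rank at most $d$. The word changes by a matrix of bounded norm and rank at
most $4d$, so its trace changes by $O(d)$.
\item[(T2)] \emph{Concentration.} An $L$-Lipschitz function $f$ of $\sqrt N\bS$, for the
Hilbert--Schmidt norm, satisfies $\PP(|f-\EE f|\ge x)\le Ce^{-cx^2/L^2}$ \cite[Th.~5.6]{blm}.
Since $\bQ_S$ and $\bQ_S\bS_S$ are bounded, the gradient in $\bS$ of the trace of a word has
bounded operator norm. For such a trace we therefore have $L=O(1)$.
\item[(T3)] \emph{Quadratic forms.} For a standard complex Gaussian vector $\mathbf g$ of
dimension $O(N)$, we have
$\|\mathbf g^*\mathbf B\mathbf g-\tr\mathbf B\|_{L^m}\le C_m\|\mathbf B\|_{HS}$. If $\mathbf B$ is
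Hermitian, the $m$th cumulant of $\mathbf g^*\mathbf B\mathbf g$ is $(m-1)!\tr\mathbf B^m$. Hence
finitely many variables $N^{-1/2}(\mathbf g^*\mathbf B\mathbf g-\tr\mathbf B)$ with bounded Hermitian
$\mathbf B$ have a joint Gaussian limit as soon as their covariances converge.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Let $q=|S|/N$ and $x=N^{-1}\EE\tr\bQ_S(z)$. By (T1)--(T3), $\beta_k(S,z)$ has mean $x+O(1/N)$ and
variance $O(1/N)$. Taking expectations in the last identity of \eqref{eq:id} gives
$zx+qx/(1+x)=1+O(1/N)$. The left side has derivative at least $z$ in $x$, which proves 1).

Let now $S'\subset S$, $\bQ=\bQ_S(z)$, $\bQ'=\bQ_{S'}(z')$ and $w=N^{-1}\EE\tr\bQ'\bQ$. Primes
refer to $(S',z')$. We have
$$
\tr\bQ'=z\tr\bQ'\bQ+\sum_{k\in S}\by_k^*\bQ'\bQ\by_k .
$$
Substitute $\bQ\by_k=\bQ_{S\setminus\{k\}}(z)\by_k/(1+\beta_k(S,z))$, and the analogous formula
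for $\by_k^*\bQ'$ when $k\in S'$. By (T1)--(T3),
$$
\delta'+O(N^{-1/2})=w\Big(z+\frac{q-q'}{1+\delta}+\frac{q'}{(1+\delta)(1+\delta')}\Big)
=\frac w\delta\,(1-q'\theta\theta').
$$
Apply (T3) to the forms $\beta_1([K-j],z_K)$, conditionally on $\by_2,\dots,\by_K$. Their
conditional means are $\delta+O_P(1/N)$. After multiplication by $N$, their conditional
covariances are $\delta\delta'/(1-q'\theta\theta')+o_P(1)$. Linearizing $\log(1+\beta)$ gives
\eqref{eq:cov}.
\end{proof}

The same mean and variance estimates give
\begin{equation}\label{eq:means}
\EE e^{-\ell_k(S,\rho)}=\frac1{1+\delta(|S|/N,\rho)}+O(1/N),\qquad
\mathcal I_K=\sum_{j<K}\bar R_j+O(1).
\end{equation}

We now define the random centering. Its form is explained by Lemma \ref{lem:exact} below. Put
$$
\bC=\rho\,\bQ_{[K]}(\rho_*),\qquad a=\frac1N\tr\bC,\qquad u(S,z)=\frac1N\tr\bC\bQ_S(z),
$$
$$
\Lambda_z(a,u)=\log\frac{\rho+a+(\rho-z)u}{\rho+a-zu},\qquad
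\lambda(S,z)=\Lambda_z(a,u(S,z)),\qquad
\bar\lambda(S,z)=\Lambda_z(\EE a,\EE u(S,z)).
$$
The arguments of $\Lambda_z$ lie in the convex set $\{0\le zu\le a\}$, on which its first and second
derivatives in $(a,u)$ are bounded. Write $u^\circ=u-\EE u$. Expectations such as $\EE u(S,z)$ are
always computed for a deterministic set, and depend only on its size.

\begin{lemma}\label{lem:good}
There are events $\Omega_K$, invariant under permutations of the users and with
$\PP(\Omega_K)\to1$, on which the following hold.
\begin{itemize}
\item[(i)] $|a-1|\le N^{-2/3}$.
\item[(ii)] The trace of every word is within $C\sqrt N$ of its expectation.
\item[(iii)] For all $S'\subset S$,\quad
$|u^\circ(S,\rho)-u^\circ(S',\rho)|\le C\sqrt{|S\setminus S'|}\,/N$.
\item[(iv)] For all $S$ of size $n\ge1$,
$$
\frac1n\sum_{k\in S}e^{-\ell_k(S,\rho)}\le\frac1{1+\delta(n/N,\rho)}+C\sqrt{\frac{\log(eK/n)}N}.
$$
\end{itemize}
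\end{lemma}

\begin{proof}
Proposition \ref{prop:fixed} gives $\EE a=1+O(1/N)$, so (i) follows from (T2). For (ii), use (T2)
and a union bound over the at most $2^{4K}$ choices of sets and over a grid of mesh $1/N$ for each
$z$. The grid suffices because the traces are $O(N)$-Lipschitz in each $z$.

For (iii), let $\boldsymbol\Pi_S$ be the coordinate projection on $S$. The gradient of
$\tr\bC\bQ_S$ in $\bS$ is
$$
-2\rho^{-1}\bC\bQ_S\bC\bS-2\bQ_S\bC\bQ_S\bS\boldsymbol\Pi_S .
$$
If $d=|S\setminus S'|$, the gradients for $S$ and $S'$ differ by a bounded matrix of rank at most
$4d$. So (T2) applies to $\tr\bC(\bQ_S-\bQ_{S'})$ with $L=C\sqrt{d/N}$, and we take a union bound
over the $3^K$ pairs.

By \eqref{eq:id}, the left side of (iv) is $\rho n^{-1}\tr(\bS_S^*\bS_S+\rho\bI)^{-1}$, for which
$L=C/\sqrt{nN}$. Its mean is given by \eqref{eq:means}. There are at most $(eK/n)^n$ sets of size
$n$. For $C$ large, the probability that (iv) fails is thus $O(\sum_n(eK/n)^{-2n})=o(1)$.
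\end{proof}

Since the best user is at least as good as the average, (iv) implies that on $\Omega_K$
\begin{equation}\label{eq:lower}
R_j\ge\bar R_j-C\sqrt{N^{-1}\log\big(eK/(K-j)\big)}\qquad\text{for all }j.
\end{equation}

\subsection{A conditional CLT for tagged users}\label{sec:cavity}

Fix $p\in\{1,2\}$ and call users $1,\dots,p$ \emph{tagged}. Deleting them could change the order of
the others. Instead, we treat them as noise and whiten this noise. Put
$$
\bY=[\by_1\ \cdots\ \by_p],\qquad \bT=\bI+\bY\bY^*/\rho,\qquad
\tilde\by_k=\bT^{-1/2}\by_k\quad(k>p),\qquad \cF=\sigma(\tilde\by_k:k>p).
$$
For $S\supset[p]$, let $\tilde\bS_S$ have columns $\tilde\by_k$, $k\in S\setminus[p]$. Define
$\tilde\bQ_S,\tilde\bC,\tilde a,\tilde u,\tilde\lambda$ as before, with $\tilde\bS_S$ in place of
$\bS_S$. The matrices $\bS_S\bS_S^*$ and $\tilde\bS_S\tilde\bS_S^*$ have the same compression to the
orthogonal complement of the range of $\bY$. They differ by rank at most $2p$, so (T1) gives the
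deterministic bound
\begin{equation}\label{eq:tilde}
|\tilde\lambda(S,z)-\lambda(S,z)|\le C/N .
\end{equation}

\begin{lemma}\label{lem:exact}
Let $S\supset[p]$, $\bA=\bY^*\bY$ and $\bU=\bY^*\tilde\bQ_S(z)\bY$.
\begin{itemize}
\item[(a)] For $k\in S\setminus[p]$, the SNR $\beta_k(S,\rho)$ is $\cF$-measurable.
\item[(b)] Let $\gamma$ be the law of $p$ independent $\mathcal{CN}(0,\tilde\bC/N)$ columns. Given
$\cF$, the law of $\bY$ has a density with respect to $\gamma$ proportional to
$$
\psi=\det(\bI+\bE)^{K-p}e^{-K\tr\bE},\qquad \bE=\frac{\bA-\bI}{1+\rho}.
$$
\item[(c)] Let $\bM=(\rho\bI+\bA)^{-1/2}\bU(\rho\bI+\bA)^{-1/2}$. For $k\le p$,
$$
\ell_k(S,z)=\Phi_{k,z}(\bA,\bU):=-\log\big[(\bI-z\bM)(\bI+(\rho-z)\bM)^{-1}\big]_{kk}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Since $\rho\bI+\bY\bY^*=\rho\bT$, we have
$\beta_k(S,\rho)=\tilde\by_k^*\tilde\bQ_{S\setminus\{k\}}(\rho)\tilde\by_k$ for $k>p$. This is (a).

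Given $\bY$, the $\tilde\by_k$ are independent with law $\mathcal{CN}(0,\bT^{-1}/N)$. As a function of
$\bY$, the joint density is therefore proportional to
$$
\det(\rho\bI+\bA)^{K-p}
\exp\Big(-\frac N\rho\tr\bY^*\big(\rho\bI+\tilde\bS_{[K]}\tilde\bS_{[K]}^*\big)\bY\Big).
$$
By the choice of $\rho_*$, the exponent equals $-N\tr\bY^*\tilde\bC^{-1}\bY-K\tr\bA/(1+\rho)$. This
gives (b).

For (c), put $\bV=\bY(\rho\bI+\bA)^{-1/2}$. Then $\bT^{-1}=\bI-\bV\bV^*$,
$\bT^{-1/2}\bY=\sqrt\rho\,\bV$, and
$$
\bS_S\bS_S^*+z\bI=\bT^{1/2}\big(\tilde\bQ_S(z)^{-1}+(\rho-z)\bV\bV^*\big)\bT^{1/2}.
$$
As $\bM=\bV^*\tilde\bQ_S(z)\bV$, it follows that $\bY^*\bQ_S(z)\bY=\rho\bM(\bI+(\rho-z)\bM)^{-1}$.
We conclude with \eqref{eq:id}.
\end{proof}

Let $\cC$ be the space of continuous functions on $[0,1]\times J$ with the supremum norm, and put
$$
\|x\|_H=\|x\|_\infty+\sup_{z,\,s\ne t}\frac{|x(t,z)-x(s,z)|}{|t-s|^{1/4}}.
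$$
A function given at the times $j/K$ is viewed as an element of $\cC$ by interpolating linearly and
keeping it constant after its last time. For such a function,
$\|x\|_H\le3K^{1/4}\|x\|_\infty$.

A \emph{chain} is a sequence $[K]=S'_0\supset S'_1\supset\dots\supset S'_{K-p}=[p]$ with
$|S'_j|=K-j$. Given a chain, set
$$
\tilde X_k(j/K,z)=\sqrt N\big(\ell_k(S'_j,z)-\tilde\lambda(S'_j,z)\big),\qquad k\le p .
$$

\begin{lemma}\label{lem:clt}
There are events $\tilde\Omega_K\in\cF$ containing $\Omega_K$ such that, uniformly on
$\tilde\Omega_K$ and over all chains:
\begin{itemize}
\item[(a)] $\EE\big[\|\tilde X_k\|_H^8\mid\cF\big]\le C$;
\item[(b)] the conditional law of $(\tilde X_k)_{k\le p}$ given $\cF$ converges, in the bounded
Lipschitz distance on $\cC^p$, to the law of $p$ independent copies of $Z$.
\end{itemize}
Moreover,
\begin{equation}\label{eq:bias}
\sup_{S\ne\emptyset,\ z\in J}\sqrt N\,\big|\bar\lambda(S,z)-\log(1+\delta(|S|/N,z))\big|\to0 .
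\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\Omega_K$ be the event that $|\tilde a-1|\le2N^{-2/3}$ and that the trace of every word in
the $\tilde\bQ_S(z)$ is within $C'\sqrt N$ of the expected trace of the same word in the $\bQ_S(z)$.
For $C'$ large, it contains $\Omega_K$ by (T1). We work on this event.

\emph{Step 1: moments.} Consider the matrix valued variables
$$
\boldsymbol\zeta=\sqrt N(\bA-\tilde a\bI),\qquad
\boldsymbol\omega(j/K,z)=\sqrt N\big(\bY^*\tilde\bQ_{S'_j}(z)\bY-\tilde u(S'_j,z)\bI\big).
$$
Under $\gamma$ they are centered, and bounded in every $L^m$. A rank bound gives
$$
N^{-1/2}\|\tilde\bQ_{S'_j}(z)-\tilde\bQ_{S'_i}(z')\|_{HS}\le C\big(\sqrt{|j-i|/K}+|z-z'|\big).
$$
By (T3) and Kolmogorov's criterion, $\boldsymbol\omega$ is tight and all moments of
$\|\boldsymbol\omega\|_H$ are bounded under $\gamma$.

Next, $\psi\le\det(\bI+\bE)^{-p}\le C$, and for $\|\bE\|\le1/2$,
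\begin{equation}\label{eq:psi}
\log\psi=-\frac K2\tr\bE^2+O\big(\|\bE\|+K\|\bE\|^3\big).
\end{equation}
With $\gamma$-probability at least $1/2$ we have $\|\bE\|\le C/\sqrt N$, so $\int\psi\,d\gamma\ge c$.
The conditional law of $\bY$ is thus at most $C\gamma$, and the moment bounds hold for it too.

\emph{Step 2: linearization.} On the convex set $\{0\le z\bU\le\bA\}$ we have
$\bI-z\bM\ge\rho(\rho\bI+\bA)^{-1}$ and $\bI+(\rho-z)\bM\ge\min(1,\rho/z)\bI$. So $\Phi_{k,z}$ is smooth
there, and its second derivatives are bounded by a polynomial in $\|\bA\|$. On diagonal matrices it
equals $\Lambda_z(A_{kk},U_{kk})$. When $p=2$ it is unchanged by a change of sign of all off-diagonal
entries, so its derivatives in these entries vanish at diagonal matrices. Taylor's formula at
$(\tilde a\bI,\tilde u\bI)$ gives, at the times $j/K$,
\begin{equation}\label{eq:lin}
\tilde X_k=\partial_a\Lambda_z(\tilde a,\tilde u)\,\zeta_{kk}
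+\partial_u\Lambda_z(\tilde a,\tilde u)\,\omega_{kk}+\epsilon_k ,
\end{equation}
where $\|\epsilon_k\|_\infty=O(N^{-1/2})$ in every $L^m$. The two coefficients are bounded and, by (T1),
Lipschitz in $(j/K,z)$. This proves (a).

\emph{Step 3: existence of a Gaussian limit.} The coefficients in \eqref{eq:lin} and the covariances of
$(\boldsymbol\zeta,\boldsymbol\omega)$ under $\gamma$ are determined by the normalized traces of
$$
\tilde\bC,\quad\tilde\bC^2,\quad\tilde\bC\tilde\bQ_{S'_j}(z),\quad\tilde\bC^2\tilde\bQ_{S'_j}(z),\quad
\tilde\bC\tilde\bQ_{S'_j}(z)\tilde\bC\tilde\bQ_{S'_i}(z').
$$
These are within $o(1)$ of the expectations of their versions without tildes. The expectations depend
neither on the chain nor on $p$, and they are bounded and equi-Lipschitz in $(j/K,z,i/K,z')$. It is enough
to prove the remaining claims along a subsequence on which they converge uniformly.

Along it, take any chains and any values of $(\tilde\by_k)$ in $\tilde\Omega_K$. By (T3) and tightness,
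$(\boldsymbol\zeta,\boldsymbol\omega)$ converges under $\gamma$ to a centered Gaussian field. For $p=2$, the
families of $(1,1)$ entries, of $(2,2)$ entries and of $(1,2)$ entries are uncorrelated, hence independent in
the limit. The first two have the same law as for $p=1$. Since $\psi$ is bounded and
$\sqrt N(\tilde a-1)\to0$, \eqref{eq:psi} shows that the conditional law of
$(\boldsymbol\zeta,\boldsymbol\omega)$ converges to this Gaussian law reweighted by
$$
\exp\Big(-\frac{\alpha\tr\boldsymbol\zeta^2}{2(1+\rho)^2}\Big).
$$
The reweighted law is again centered Gaussian. The three families remain independent, because
$\tr\boldsymbol\zeta^2=\zeta_{11}^2+\zeta_{22}^2+2|\zeta_{12}|^2$. By \eqref{eq:lin}, $(\tilde X_k)_{k\le p}$
converges to $p$ independent copies of a centered Gaussian field $Z'$, whose law depends only on the
subsequence. As the chains and the values of $(\tilde\by_k)$ were arbitrary, the convergence is uniform.

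\emph{Step 4: identification.} Take $p=1$ and the deterministic chain $S'_j=[K-j]$. By Step 3, $\tilde X_1$
converges in distribution to $Z'$, without conditioning. Let $(j/K,z_K)\to(t,z)$. By (T2) and
\eqref{eq:tilde}, $\tilde\lambda-\bar\lambda=O_P(1/N)$ at $(S'_j,z_K)$. At this point, therefore,
$$
\tilde X_1=\sqrt N\big(\ell_1-\log(1+\delta)\big)-\sqrt N\big(\bar\lambda-\log(1+\delta)\big)+o_P(1).
$$
The left side tends to $Z'(t,z)$. The first term on the right tends to $Z(t,z)$ by Proposition
\ref{prop:fixed}. Both limits are centered, so the deterministic second term tends to zero. Compactness of
$[0,1]\times J$ gives \eqref{eq:bias}. Using several points at once shows that $Z'$ has the law of $Z$.
\end{proof}

By \eqref{eq:bias} and Lemma \ref{lem:good}(ii), on $\Omega_K$ we have, for all nonempty $S$ and all $z\in J$,
\begin{equation}\label{eq:center}
\big|\lambda(S,z)-\log(1+\delta(|S|/N,z))\big|\le C/\sqrt N .
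\end{equation}

\subsection{The undetected users}\label{sec:survivors}

We return to the ordered receiver. Define the detection time $\tau_k$ by $\tau_{k_j}=j/K$, and put
$$
X_k(j/K,z)=\sqrt N\big(\ell_k(S_j,z)-\lambda(S_j,z)\big)\quad(j/K\le\tau_k),\qquad
B_j=\sqrt N\big(R_j-\lambda(S_j,\rho)\big).
$$
By our convention, $X_k\in\cC$ is constant in time after $\tau_k$. The number $B_j$ is the maximum of
$X_k(j/K,\rho)$ over $k\in S_j$. The sequence $B=(B_j)$ is almost surely invariant under permutations of
the users.

Run also the receiver that never detects a tagged user. At each stage it removes the best untagged user,
whose rate we call $\tilde R_j$. This produces a chain $(\tilde S_j)$. Put
$\tilde B_j=\sqrt N(\tilde R_j-\tilde\lambda(\tilde S_j,\rho))$. By Lemma \ref{lem:exact}(a), the chain and
$\tilde B$ are $\cF$-measurable. Hence Lemma \ref{lem:clt} applies to the fields $\tilde X_k$ of this chain.

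The two receivers agree until a tagged user is the best one: $\tilde S_j=S_j$ for
$j/K\le\min_{k\le p}\tau_k$. Consequently, for $t\in[0,1)$ and $K$ large, almost surely
\begin{equation}\label{eq:event}
\{\tau_k>t\text{ for all }k\le p\}
=\{\tilde X_k(j/K,\rho)<\tilde B_j\text{ for all }k\le p,\ j\le tK\}.
\end{equation}
On this event, \eqref{eq:tilde} gives $|\tilde B_j-B_j|\le C/\sqrt N$ for $j\le tK$, and
$|\tilde X_k-X_k|\le C/\sqrt N$ on $[0,t]\times J$.

\begin{lemma}\label{lem:holder}
The variable $H=\big(K^{-1}\sum_k\|X_k\|_H^8\big)^{1/8}$ is bounded in probability, and
$$
B_j-B_i\le CH\Big(\frac{j-i}K\Big)^{1/8}\qquad\text{for all }i<j .
$$
\end{lemma}

\begin{proof}
For $p=1$, the field $X_1$ is within $C/\sqrt N$ of $\tilde X_1$ stopped at $\tau_1$. Exchangeability and
Lemma \ref{lem:clt}(a) give $\EE[H^8\one_{\Omega_K}]\le C$.

Put $h_j=\|X_{k_j}\|_H$. For $i\le j$ we have $X_{k_j}(i/K,\rho)\le B_i$, so
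\begin{equation}\label{eq:step}
B_j\le B_i+h_j\big((j-i)/K\big)^{1/4}.
\end{equation}
Let $2^L\le j-i<2^{L+1}$. For $0\le l\le L$, let $i_l$ be the largest index minimizing $h$ on
$\{j-2^l+1,\dots,j\}$, and put $i_{L+1}=i$. Then $i_0=j$, $0\le i_l-i_{l+1}\le2^{l+1}$, and
$h_{i_l}\le H(K/2^l)^{1/8}$. Summing \eqref{eq:step} over the pairs $(i_{l+1},i_l)$ gives
$$
B_j-B_i\le\sum_{l=0}^LH(K/2^l)^{1/8}(2^{l+1}/K)^{1/4}\le CH(2^L/K)^{1/8}.\qedhere
$$
\end{proof}

Take $Z$ independent of $\bS$, and write $\EE_Z$ for expectation over $Z$ alone. Separating the term $m=0$
in \eqref{eq:Z} gives
\begin{equation}\label{eq:xi}
Z(t)=\theta(q(t),\rho)\,\xi+Z^\circ(t),\qquad \theta_0\le\theta(q(t),\rho)\le1,
\end{equation}
where $\theta_0>0$ and $\xi$ is a standard Gaussian variable independent of $Z^\circ$. For a real sequence
$B$, let $\sigma(B)$ be the first time $j/K$ such that $Z(j/K)\ge B_j$, and let $\sigma(B)=1$ if there is none.

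\begin{lemma}\label{lem:meanfield}
Let $t\in[0,1)$, and let $\varphi$ be a bounded Lipschitz function on $\cC$ that depends only on the
restriction of its argument to $[0,t]\times J$. Then
$$
\frac1K\sum_k\varphi(X_k)\one\{\tau_k>t\}-\EE_Z\big[\varphi(Z)\one\{\sigma(B)>t\}\big]\to0
\quad\text{in probability.}
$$
\end{lemma}

\begin{proof}
By linearity we may assume $1\le\varphi\le2$. Call the first term $\nu$ and the second $F(B)$. For any
deterministic sequence $B'$, the variable $\max_{j\le tK}(Z(j/K)-B'_j)$ increases in $\xi$ with slope at least
$\theta_0$. Hence
\begin{equation}\label{eq:anti}
\PP\Big(\big|\max_{j\le tK}(Z(j/K)-B'_j)\big|\le\varepsilon\Big)\le C\varepsilon .
\end{equation}
In particular $F$ is Lipschitz for the supremum norm, uniformly in $K$.

On $\Omega_K$, both $B_j$ and $\tilde B_j$ are at least $-M$ for $j\le tK$, where $M$ depends on $t$. For $B_j$
this follows from \eqref{eq:lower} and \eqref{eq:center}. For $\tilde B_j$, apply Lemma \ref{lem:good}(iv) to
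$\tilde S_j$: omitting the tagged users multiplies the average by at most $1+O(1/K)$. Then use
\eqref{eq:tilde} and \eqref{eq:center}. So on $\Omega_K$ both $F(B)$ and $F(\tilde B)$ are at least
$c_0=\PP(\sup_sZ(s)<-M)$, which is positive by \eqref{eq:xi}.

The function $\Psi=1/\max(F,c_0)$ is bounded and Lipschitz. For $p=1$ and $p=2$,
\begin{align*}
\EE\big[(\nu\Psi(B))^p\big]
&=\EE\Big[\Psi(B)^p\prod_{k\le p}\varphi(X_k)\one\{\tau_k>t\}\Big]+o(1)\\
&=\EE\Big[\Psi(\tilde B)^p\prod_{k\le p}\varphi(\tilde X_k)
\one\big\{\max_{j\le tK}(\tilde X_k(j/K,\rho)-\tilde B_j)<0\big\}\Big]+o(1)\\
&=\EE\big[\Psi(\tilde B)^pF(\tilde B)^p\big]+o(1)=1+o(1).
\end{align*}
The first line uses exchangeability. The second uses \eqref{eq:event} and the bounds that follow it. For the
third, condition on $\cF$ and place each indicator between two $(1/\varepsilon)$-Lipschitz functions of the
maximum that agree outside $[-\varepsilon,\varepsilon]$. Then apply Lemma \ref{lem:clt}(b) and
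\eqref{eq:anti}, and let $\varepsilon\to0$.

It follows that $\EE(\nu\Psi(B)-1)^2\to0$. On $\Omega_K$ we have $\Psi(B)=1/F(B)$ with $F(B)\le2$, which
proves the lemma.
\end{proof}

Take $\varphi=1$. The proportion of users with $\tau_k>t$ is $1-t+O(1/K)$. Therefore the conditional law of
$\sigma(B)$ given $\bS$ converges, in probability, to the uniform law on $[0,1]$.

\subsection{The free boundary}\label{sec:boundary}

\begin{lemma}\label{lem:barrier}
At most one continuous function $b$ on $(0,1)$ has a uniform passage time $\tau$. Suppose that deterministic
sequences $B=(B_j)_{j<K}$, depending on $K$, satisfy $B_j-B_i\le C((j-i)/K)^{1/8}$ for $i<j$, and that
$\sigma(B)$ converges in distribution to the uniform law. Then such a function $b$ exists,
$B_{\lfloor tK\rfloor}\to b(t)$ locally uniformly on $(0,1)$, and $\sigma(B)\to\tau$ in probability.
\end{lemma}

\begin{proof}
\emph{Uniqueness.} We follow Loynes \cite{loynes}. Let $b,b'$ have uniform passage times $\tau,\tau'$. Put
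$\hat\tau=\min(\tau,\tau')$ and $A=\{t:b(t)\le b'(t)\}$. If $\hat\tau\in A$ then $\hat\tau=\tau$, and otherwise
$\hat\tau=\tau'$. For every Borel set $E$,
$$
\PP(\hat\tau\in E)\le\PP(\tau\in E\cap A)+\PP(\tau'\in E\setminus A)=\mathrm{Leb}(E).
$$
Both sides have total mass one, so $\hat\tau$ is uniform. Since $\hat\tau\le\tau$ and $\hat\tau\le\tau'$, the
three times are equal almost surely. Then $b(\tau)=Z(\tau)=b'(\tau)$ almost surely, and $b=b'$ by continuity.

\emph{Subsequential limits.} By uniqueness, it is enough to work along a subsequence on which
$B_{\lfloor tK\rfloor}\to b_0(t)\in[-\infty,\infty]$ for all rational $t\in(0,1)$. If $b_0(t)=-\infty$, then
$\PP(\sigma(B)\le t)\to1$. If $b_0(t)=+\infty$, the one-sided bound gives $\min_{j\le tK}B_j\to\infty$, so
$\PP(\sigma(B)\le t)\to0$. Both are excluded.

Thus $b_0$ is finite, and $b_0(t)-b_0(s)\le C(t-s)^{1/8}$ for $s<t$. This inequality forces one-sided limits
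to exist. The function $b(t)=b_0(t+)$ is right continuous on $[0,1)$, finite on $(0,1)$, and bounded below on
each $[0,t]$ with $t<1$. Comparing with rational times on either side of $t$, we find that if $j/K\to t$ then
\begin{equation}\label{eq:sandwich}
b(t)\le\liminf B_j\quad(0\le t<1),\qquad \limsup B_j\le b(t-)\quad(0<t<1).
\end{equation}

\emph{Passage times.} Let $\tau=\inf\{t\in[0,1):Z(t)\ge b(t)\}$, with $\inf\emptyset=1$. The first inequality in
\eqref{eq:sandwich} gives $\liminf\sigma(B)\ge\tau$. By \eqref{eq:xi}, almost surely
$\sup_{s\le t}(Z(s)-b(s))\ne0$ for every rational $t\in(0,1)$. If $\tau<t$, this supremum is therefore positive.
There are then rational times $s$, either below $t$ or arbitrarily close to $t$, at which $Z(s)>b_0(s)$. Hence
$\limsup\sigma(B)\le t$. So $\sigma(B)\to\tau$ almost surely, and $\tau$ is uniform. In particular $\tau>0$
almost surely, so the time $0$ can be omitted from its definition.

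\emph{Continuity.} Suppose that $b(t-)>b(t)$ for some $t\in(0,1)$. Choose $\varepsilon>0$ with
$2\varepsilon+4\varepsilon/\theta_0<b(t-)-b(t)$, and $h>0$ so small that $|b-b(t-)|\le\varepsilon$ on $[t-h,t)$.
Consider the event that $t-h<\tau<t$ and that $Z$ oscillates by at most $\varepsilon$ on $[t-h,t]$. Its
probability is at least $h-h^2\varepsilon^{-8}\EE\|Z\|_H^8$, which is positive for small $h$. On this event,
$$
Z-b\le3\varepsilon\ \text{ on }[0,t),\qquad Z(t)\ge b(t-)-2\varepsilon .
$$
Lower $\xi$ by $4\varepsilon/\theta_0$. The new path is below $b$ on $[0,t)$ and above $b$ at time $t$. A shift
of $\xi$ gives an equivalent law, so $\PP(\tau=t)>0$, a contradiction. Hence $b$ is continuous, and
\eqref{eq:sandwich} gives locally uniform convergence.
\end{proof}

We apply this to the random sequence $B$. Given $\varepsilon>0$, Lemmas \ref{lem:holder} and
\ref{lem:meanfield} provide events of probability at least $1-\varepsilon$, for large $K$, on which $H$ is bounded
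by a constant and the conditional law of $\sigma(B)$ is within a deterministic $o(1)$ of the uniform law. Lemma
\ref{lem:barrier} applies to every choice of one outcome in each of these events. Hence $b$ exists, and
\begin{equation}\label{eq:B}
B_{\lfloor tK\rfloor}\to b(t)\quad\text{locally uniformly on $(0,1)$, in probability.}
\end{equation}
Moreover, $\sigma(B)$ may be replaced by $\tau$ in Lemma \ref{lem:meanfield}.

Let $\mu_K$ be the empirical law of the $K$ pairs $(\tau_k,X_k)$. We claim that
\begin{equation}\label{eq:chaos}
\mu_K\to\text{the law of }\big(\tau,\,Z(\cdot\wedge\tau,\cdot)\big)
\quad\text{weakly on $[0,1]\times\cC$, in probability.}
\end{equation}
Fix an integer $m$ and put $t_i=i/m$. When $t_i<\tau_k\le t_{i+1}$, replace $(\tau_k,X_k)$ by
$(t_i,X_k(\cdot\wedge t_i,\cdot))$. This moves the pair by at most $m^{-1}+m^{-1/4}\|X_k\|_H$, and the single user
with $\tau_k=0$ is negligible. Write $\one\{t_i<\tau_k\le t_{i+1}\}=\one\{\tau_k>t_i\}-\one\{\tau_k>t_{i+1}\}$. The
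average of a bounded Lipschitz function of the modified pairs is then a finite sum of terms covered by Lemma
\ref{lem:meanfield}. Letting $K\to\infty$ and then $m\to\infty$ proves \eqref{eq:chaos}.

\subsection{The common shift}\label{sec:shift}

We have
$$
\sqrt N(R_j-\bar R_j)=B_j+m_j,\qquad m_j=\sqrt N\big(\lambda(S_j,\rho)-\bar R_j\big),
$$
and it remains to determine $m_j$. We first prove part 3) of the theorem. To do so, we let the noise variable $z$
move with the stage in such a way that the centering cancels.

\emph{Step 1: a telescoping sum.} Fix $t\in(0,1)$. Put $n=\lfloor tK\rfloor$,
$\eta=q_n\theta(q_n,\rho)\in(0,1)$, and
$$
z_j=\frac{(1-\eta)(q_j-\eta)}{\eta},\qquad 0\le j\le n .
$$
By \eqref{eq:delta},
$$
\delta_j:=\delta(q_j,z_j)=\frac{\eta}{q_j-\eta},\qquad q_j\,\theta(q_j,z_j)=\eta,\qquad z_n=\rho .
$$
The $z_j$ are bounded and at least $\rho$, and we choose $J$ to contain them. Define
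$$
I(S,z)=\log\det(\bI+\bS_S\bS_S^*/z),\qquad
\bar I(q,z)=\int_0^q\log(1+\delta(x,z))\,dx,
$$
and $D(S,z)=I(S,z)-N\bar I(|S|/N,z)$. We have $I(S,z)-I(S\setminus\{k\},z)=\ell_k(S,z)$ and
$\partial_zI=\tr\bQ_S(z)-N/z$. The latter changes by $O(1)$ when a user is removed, and $\partial_z^2I=O(N)$.

Write $\langle\cdot\rangle_j$ for the average over $k\in S_j$, and evaluate all rates at $(S_j,z_j)$. Since
$|S_j|(z_j-z_{j+1})/z_j=1+\delta_j$, Taylor's formula and \eqref{eq:id} give
$$
I(S_j,z_j)-I(S_{j+1},z_{j+1})=\ell_{k_j}-(1+\delta_j)\langle1-e^{-\ell_k}\rangle_j+O(1/N).
$$
With $\bar\ell_j=\log(1+\delta_j)$, we have for $\ell\ge0$
$$
(1+\delta_j)(1-e^{-\ell})=\delta_j+(\ell-\bar\ell_j)+O\big((\ell-\bar\ell_j)^2\big).
$$
By Lemma \ref{lem:holder}, \eqref{eq:center} and $|S_j|\ge(1-t)K$, the average
$\langle(\ell_k-\bar\ell_j)^2\rangle_j$ is $O_P(1/N)$ uniformly in $j\le n$.

Differentiating \eqref{eq:delta} gives $\partial_z\log(1+\delta)=\partial_q\delta$. Hence
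$\partial_z\bar I=\delta-1/z=-q\theta/z$, and
$$
N\bar I(q_j,z_j)-N\bar I(q_{j+1},z_{j+1})=\bar\ell_j-\delta_j+O(1/N).
$$
Subtracting and summing over $j$, we obtain
$$
D(S_0,z_0)-D(S_n,\rho)=\sum_{j<n}\big(\ell_{k_j}-\langle\ell_k\rangle_j\big)+O_P(1).
$$
The set $S_0$ is deterministic. So Proposition \ref{prop:fixed} and (T2) give
$$
D(S_0,z_0)-D(S_0,\rho)=\int_\rho^{z_0}\big(\tr\bQ_{S_0}(z)-N\delta(q_0,z)\big)dz=O_P(1).
$$
Also $D(S_0,\rho)-D(S_n,\rho)=\sum_{j<n}(R_j-\bar R_j)+O(1)$. The centering $\lambda(S_j,z_j)$ cancels in
$\ell_{k_j}-\langle\ell_k\rangle_j$, and we arrive at
\begin{equation}\label{eq:tele}
\frac{\sqrt N}K\sum_{j<n}(R_j-\bar R_j)
=\frac1K\sum_{j<n}\Big(X_{k_j}(j/K,z_j)-\frac1{K-j}\sum_{k\in S_j}X_k(j/K,z_j)\Big)+o_P(1).
\end{equation}

\emph{Step 2: a martingale.} Uniformly on $[0,t]$, $z_{\lfloor sK\rfloor}$ converges to a continuous function
$z(s)$. We have $z(t)=\rho$, and $q(s)\theta(q(s),z(s))$ equals a constant $\eta_\infty$. Put $Y(s)=Z(s,z(s))$.

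Grouped by users, the sum on the right of \eqref{eq:tele} is $\int f_K\,d\mu_K$, where
$|f_K(s,x)|\le C\|x\|_\infty$. If $(s_K,x_K)\to(s,x)$ with $s_K$ a multiple of $1/K$ and $s\ne t$, then
$$
f_K(s_K,x_K)\to x(s,z(s))\one\{s<t\}-\int_0^{s\wedge t}\frac{x(v,z(v))}{1-v}\,dv .
$$
Lemma \ref{lem:holder} provides uniform integrability, and $\PP(\tau=t)=0$. By \eqref{eq:chaos}, the quantity
\eqref{eq:tele} converges in probability to
\begin{equation}\label{eq:limit}
\EE\Big[Y(\tau)\one\{\tau<t\}-\int_0^{\tau\wedge t}\frac{Y(v)}{1-v}\,dv\Big].
\end{equation}
For $s'\le s\le t$, any $z'\in J$ and $\theta'=\theta(q(s'),z')$, formula \eqref{eq:cov} gives
$$
\EE\big[Z(s',z')\,q(s)Y(s)\big]=\frac{\theta'\eta_\infty}{1-\theta'\eta_\infty},
$$
which does not depend on $s$. The increments of $(1-s)Y(s)$ are thus independent of the past of the whole
Gaussian field. So $(1-s)Y(s)$ is a martingale for the filtration of the field, and by integration by parts so is
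$$
Y(s)-\int_0^s\frac{Y(v)}{1-v}\,dv .
$$
This martingale is centered and continuous. Optional stopping at $\tau\wedge t$ shows that \eqref{eq:limit} equals
$-\EE[Y(t)\one\{\tau\ge t\}]=G(t)$. Since $K/N\to\alpha$, part 3) is proved.

\emph{Step 3: individual stages.} On $\Omega_K$, Lemma \ref{lem:good}(i)--(ii) and \eqref{eq:bias} give, uniformly
in $j$,
$$
m_j=\partial_u\Lambda_\rho\big(\EE a,\EE u(S_j,\rho)\big)\,\sqrt N\,u^\circ(S_j,\rho)+o(1).
$$
The first factor is bounded and Lipschitz in $j/K$, and $\sqrt N u^\circ$ is bounded. By Lemma
\ref{lem:good}(iii),
\begin{equation}\label{eq:equi}
|m_j-m_i|\le C\sqrt{|j-i|/K}+o(1).
\end{equation}
By part 3) and \eqref{eq:B}, for $0<t<t+h<1$ the average of $m_j$ over
$\lfloor tK\rfloor\le j<\lfloor(t+h)K\rfloor$ converges in probability to
$$
\frac1h\Big(G(t+h)-G(t)-\int_t^{t+h}b(s)\,ds\Big).
$$
By \eqref{eq:equi}, this average is within $C\sqrt h+o(1)$ of $m_{\lfloor tK\rfloor}$. Hence the displayed quantity
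has a limit $m(t)$ as $h\to0$, and $m_{\lfloor tK\rfloor}\to m(t)$ in probability. Again by \eqref{eq:equi}, $m$ is
continuous and the convergence is locally uniform. It follows that $G(t+h)-G(t)=\int_t^{t+h}(b+m)$. So $G'=b+m$ is
continuous, and part 2) is proved.

\emph{Step 4: the remaining properties of $G$.} Continuity on $[0,1]$ and $G(0)=G(1)=0$ follow from the definition,
since $Z$ is centered and continuous and $\tau$ has no atom. Fix $t\in(0,1)$ and write
$Z(s)=\kappa(s)Z(t)+Z^\perp(s)$, with $Z^\perp$ independent of $Z(t)$. By \eqref{eq:cov}, $\kappa$ is continuous and
positive. Up to a null set,
$$
\{\tau\le t\}=\{Z(t)\ge\chi\},\qquad \chi=\inf_{0<s\le t}\frac{b(s)-Z^\perp(s)}{\kappa(s)}.
$$
The variable $\chi$ is finite and independent of $Z(t)$. Since $\EE[Z(t)\one\{Z(t)\ge x\}]>0$ for every real $x$,
we get $G(t)>0$. This completes the proof of Theorem \ref{th:main}. \qed

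\subsection{Proof of Corollary \ref{cor:rates}}

Fix $\varepsilon\in(0,1/2)$. For $\varepsilon K\le j\le(1-\varepsilon)K$, put
$r_j=\bar R_j+(G'(j/K)-\varepsilon)/\sqrt N$. For the other stages, let $r_j$ be the right side of \eqref{eq:lower}.
These rates are safe by Theorem \ref{th:main} and \eqref{eq:lower}. By \eqref{eq:means},
$$
\limsup_K\frac{|\mathcal I_K-\sum_jr_j|}{\sqrt N}
\le\alpha|G(1-\varepsilon)-G(\varepsilon)|+C\varepsilon\sqrt{\log(e/\varepsilon)} .
$$
The right side tends to zero with $\varepsilon$. Letting $\varepsilon$ decrease slowly enough with $K$ proves the
first claim.

For a fixed order, let $M>0$. The variance of $Z(t)$ is at least $\theta_0^2$. By Proposition \ref{prop:fixed} and
compactness, for large $K$ the rate at stage $j$ is below $\bar R_j-M/\sqrt N$ with probability at least
$c(M)>0$, uniformly in $j$. Safe rates must therefore satisfy $r_j\le\bar R_j-M/\sqrt N$ for all $j$ once $K$ is
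large. Hence $\liminf_K(\mathcal I_K-\sum_jr_j)/\sqrt N\ge\alpha M$, and $M$ is arbitrary. \qed

\section{Conclusion}

For i.i.d.\ Gaussian channels with equal powers and load $\alpha<1+\rho$, the SNRs at the intermediate stages of the
ordered Wiener receiver are deterministic at the scale of the CLT. They are given by an inverse first passage problem
for the Gaussian process \eqref{eq:Z}. The proof uses the Gaussian density in Lemma \ref{lem:exact}(b). Non-Gaussian
entries, general variance profiles and higher loads are not covered.

\end{document}
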